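# Optimal Basins of Attraction of Least Squares for Unmixing Signals with Parameter-Dependent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable signal $A(x)y$ is linear in its weights $y$ and nonlinear in the parameters $x$ of its dictionary. For the least-squares fit of such signals, Michelena, Ferreira Da Costa and Picheral certified a basin of attraction whose radius scales as the smallest Hessian eigenvalue $\lambda$. We first sharpen this radius of convexity to its best possible leading constant. Under the same hypotheses, we then prove a restricted secant inequality on a cylinder that contains *every* value of $y$. Without noise, its radius in $x$ is
$$\sqrt{\lambda\big/\big(\sigma_2^2\|y^\star\|^2+4\sigma_1^2\big)},$$
where $\sigma_k$ bounds the $k$-th derivative of $A$. Gradient descent on the variable projection objective converges throughout this radius. As $\lambda\to0$, no algorithm can guarantee a larger radius, even by a constant factor. By contrast, the worst-case radii of convexity and of the joint gradient flow remain of order $\lambda$. For two Gaussian point spread functions at distance $\Delta$, the certified radius grows from order $\Delta^2$ to order $\Delta$.

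## I. Introduction

Many signals in spectroscopy and imaging are mixtures of atoms whose shapes are known only up to a few parameters. Such a signal is written $A(x)y$ and is called *separable*. Fitting it by least squares is a nonconvex problem, so one needs to know how accurate an initialization must be.

Michelena, Ferreira Da Costa and Picheral [1] studied this question for general smooth dictionaries, following their work on point spread function (PSF) unmixing [2], [3]. Their main theorem uses Weyl's inequality to prove strong convexity on a ball of an *unmixing metric*. If $\lambda$ is the smallest Hessian eigenvalue at its center, the ball has radius $O(\lambda)$ in both $x$ and $y$. They propose, as further goals, notions of convexity adapted to descent directions and conditions that are both necessary and sufficient for convergence. Convexity basins for spike deconvolution are studied in [4], [5].

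Kantorovich-type theory [10], [11] gives the Gauss–Newton method a ball of radius of order $\sqrt\lambda$ in the joint variable $(x,y)$ when the residual vanishes. This requires accurate initial weights. Weights computed from a guess of $x$ can amplify its error by $\lambda^{-1/2}$, which brings the admissible error in $x$ back to $O(\lambda)$. Variable projection [6] eliminates the weights, and its local convergence rates are analyzed in [7]–[9]. An example in Section II-E shows that arguments requiring an injective Jacobian are limited to $O(\lambda)$ for that method too.

This article makes the following contributions.

- We strengthen [1, Theorem 1] and obtain the optimal leading constant in the radius of convexity (Theorem 1).
- With no additional hypothesis, we replace the ball by a cylinder that is unbounded in $y$ and has radius of order $\sqrt\lambda$ in $x$ at low noise (Theorem 2). Variable projection inherits the entire radius (Theorem 3).
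- We prove matching converses (Theorem 4). They show that variable projection is asymptotically optimal among all algorithms, and that its worst-case radius is the square root, in order, of that of joint gradient flow.

Section II develops the general theory, Section III applies it to PSF unmixing, and Section IV concludes. Technical proofs are in the appendices.

Norms are Euclidean or induced operator norms, and $D$ is the Fréchet derivative. Comparisons with [1] refer to its revised version, which corrects two norm-comparison constants of the first.

## II. Local Geometry of Separable Problems

### A. Problem Formulation

We observe $z=A(x^\star)y^\star+w\in\mathbb R^N$, with $x^\star$ in a compact convex set $\Omega\subset\mathbb R^p$ and $y^\star\in\mathbb R^d$. The map $A$ is $C^3$ near $\Omega$ and has full column rank on $\Omega$. For $\theta=(x,y)\in\Omega\times\mathbb R^d$, set
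$$F(\theta)=A(x)y,\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)-z\|^2,\qquad J=DF,\qquad H=\nabla^2\mathcal L .$$

Fix a reference point $\bar\theta=(\bar x,\bar y)$, such as the ground truth $\theta^\star$ or a local minimizer. Write $\bar J=J(\bar\theta)$, $\bar H=H(\bar\theta)$ and $\bar r=F(\bar\theta)-z$. We assume
$$\sup_{\Omega}\|D^kA\|\le\sigma_k\ \ (0\le k\le3),\qquad \|\bar y\|\le Y,\qquad \bar H\succeq\lambda I,\qquad \|\bar r\|\le\varepsilon, \tag{1}$$
with $\sigma_k,Y,\lambda>0$ and $\varepsilon\ge0$. *Noiseless* means $w=0$, $\bar\theta=\theta^\star$ and $\varepsilon=0$. Define
$$b=\sigma_2Y,\quad L=\sqrt{b^2+4\sigma_1^2},\quad \Lambda=\frac{b+L}2,\quad L_3=\sigma_3Y+2\sigma_2,\quad S=\sqrt{\lambda+\varepsilon\Lambda}.$$
The number $\Lambda$ is the largest eigenvalue of $B=\begin{pmatrix}b&\sigma_1\\ \sigma_1&0\end{pmatrix}$, and $\Lambda^2\ge b^2+\sigma_1^2$.

For a point $\theta$, we write
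$$\delta=\theta-\bar\theta,\qquad \xi=\|x-\bar x\|,\qquad \eta=\|y-\bar y\|,\qquad s=F(\theta)-F(\bar\theta).$$
The unmixing metric of [1] is $\rho=(b+\sigma_1)\xi+\sigma_1\eta$. For directions $u=(u_x,u_y)$, we also use the norm
$$\nu(u)=b\|u_x\|+2\sigma_1\|u_y\|\le L\|u\|.$$

**Lemma 1 (Separable remainders).** *For all $\theta$ and $u$,*
$$\max\{\|s-\bar J\delta\|,\ \|J(\theta)\delta-s\|\}\le\tfrac12\xi\,\nu(\delta)\le\tfrac12\Lambda\|\delta\|^2, \tag{2}$$
$$\|(J(\theta)-\bar J)u\|\le\tfrac12\big(\xi\,\nu(u)+\|u_x\|\,\nu(\delta)\big)\le\rho\|u\|, \tag{3}$$
$$\|D^2F(\theta)[u,u]\|\le(\Lambda+\sigma_2\eta)\|u\|^2, \tag{4}$$
$$\|(D^2F(\theta)-D^2F(\bar\theta))[u,u]\|\le(L_3\xi+\sigma_2\eta)\|u\|^2, \tag{5}$$
$$\|(J(\theta)-\bar J)\delta-D^2F(\bar\theta)[\delta,\delta]\|\le\tfrac12L_3\xi\|\delta\|^2. \tag{6}$$

The proof is in Appendix A. The key feature of (2) is that the remainder, divided by $\|\delta\|$, is controlled by $\xi$ alone. We will also use
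$$\langle H(\theta)u,u\rangle=\|J(\theta)u\|^2+\langle\bar r+s,D^2F(\theta)[u,u]\rangle . \tag{7}$$
At $\theta=\bar\theta$, this identity and (4) give
$$\|\bar Ju\|^2\le\langle\bar Hu,u\rangle+\varepsilon\Lambda\|u\|^2. \tag{8}$$

### B. Sharp Strong Basin of Attraction

Set $\varsigma=\min\{\|\bar J\|,S\}$ and
$$M=\max\Big\{\frac{\sigma_1Y}{b+\sigma_1},\frac{\sigma_0}{\sigma_1}\Big\},\qquad M_3=\max\Big\{\frac{L_3}{b+\sigma_1},\frac{\sigma_2}{\sigma_1}\Big\}.$$

**Theorem 1 (Radius of $\alpha$-convexity).** *Let $0\le\alpha<\lambda$, $c_1=M\Lambda+2\varsigma+\varepsilon M_3$ and $c_2=M\sigma_2/\sigma_1$. Then $H(\theta)\succeq\alpha I$ whenever*
$$\rho\le r_\alpha:=\frac{2(\lambda-\alpha)}{c_1+\sqrt{c_1^2+4c_2(\lambda-\alpha)}}.$$
*As $\lambda,\varepsilon\to0$, one has $r_\alpha=(1-o(1))(\lambda-\alpha)/(M\Lambda)$.*

*Proof.* Let $E(\theta)=\sup_{\|u\|=1}|\langle s,D^2F(\theta)[u,u]\rangle|$. We claim that, if $2\varsigma\rho\le\lambda$, then
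$$\lambda_{\min}(H(\theta))\ge\lambda-(2\varsigma+\varepsilon M_3)\rho-E(\theta). \tag{9}$$
For a unit vector $u$, put $j=\|\bar Ju\|$ and $Q=\langle\bar Hu,u\rangle$. By (3), (5) and (7),
$$\langle H(\theta)u,u\rangle\ge Q-2j\rho-\varepsilon M_3\rho-E(\theta).$$
If $j\le S$, then $j\le\varsigma$, so $Q-2j\rho\ge\lambda-2\varsigma\rho$. If $j>S$, then $\varsigma=S$ and $\rho\le S$. In that case (8) gives
$$Q-2j\rho-(\lambda-2S\rho)\ge(j-S)(j+S-2\rho)\ge0.$$
This proves (9).

Next, $\|s\|\le\sigma_1Y\xi+\sigma_0\eta\le M\rho$, so (4) gives $E(\theta)\le M\Lambda\rho+c_2\rho^2$. For $\rho\le r_\alpha$ we have $c_1\rho+c_2\rho^2\le\lambda-\alpha$. Hence (9) applies and yields the result. ∎

The decomposition of the Hessian is that of [1], but we compare quadratic forms one direction at a time. Inserting the estimate of $E(\theta)$ from [1] into (9) recovers the radius of [1], with $\|\bar J\|$ improved to $\varsigma$. The estimate used above gives the optimal worst-case constant, by Theorem 4(a). A larger ball therefore requires a weaker property than convexity.

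### C. Cylindrical Basin of Attraction

We use a form of the restricted secant inequality [13].

**Definition 1 (Cylindrical basin).** The set $\{\theta\in\Omega\times\mathbb R^d:\|x-\bar x\|\le R\}$ is a *cylindrical $\alpha$-basin* if all its points satisfy
$$\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(\bar\theta),\theta-\bar\theta\rangle\ge\alpha\|\theta-\bar\theta\|^2. \tag{10}$$

**Theorem 2 (Cylindrical basin of least squares).** *Let $0\le\alpha<\lambda$ and $c_0=3LS+\varepsilon L_3$. The cylinder of radius*
$$R_\alpha=\frac{4(\lambda-\alpha)}{c_0+\sqrt{c_0^2-8L^2(\lambda-\alpha)}}$$
*is a cylindrical $\alpha$-basin. If $\varepsilon=0$, then $R_0=\sqrt\lambda/L$.*

*Proof.* Since $c_0\ge3L\sqrt\lambda$, the radius is well defined and at most $\sqrt\lambda/L$. Take $\delta\ne0$ with $\xi\le R_\alpha$, and set
$$m=\frac{L\xi}2\le\frac{\sqrt\lambda}2,\qquad j=\frac{\|\bar J\delta\|}{\|\delta\|},\qquad n=\frac{\|s\|}{\|\delta\|},\qquad Q=\frac{\langle\bar H\delta,\delta\rangle}{\|\delta\|^2}.$$
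The left side of (10) equals
$$G=\langle s,J(\theta)\delta\rangle+\langle\bar r,(J(\theta)-\bar J)\delta\rangle .$$
Apply (2) to the first term, and (6) and (7) to the second. This gives
$$G/\|\delta\|^2\ge Q+(n^2-nm-j^2)-\tfrac12\varepsilon L_3\xi . \tag{11}$$

Let $V=\sqrt{Q+\varepsilon\Lambda}$. Then $V\ge2m$, and $V\ge j$ by (8). By (2), $n=j+a$ with $|a|\le m$. We claim that
$$n^2-nm-j^2=j(2a-m)+a^2-am\ge-3Vm+2m^2. \tag{12}$$
If $2a\le m$, replace $j$ by $V$. The difference between the two sides of the inequality is then at least $(a+m)(2V+a-2m)\ge0$. If $2a>m$, its left side is at least $-m^2/4$, while its right side is at most $-4m^2$. This proves (12).

The function $Q\mapsto Q-3m\sqrt{Q+\varepsilon\Lambda}$ increases on $[\lambda,\infty)$, because $3m\le2\sqrt\lambda$. Thus (11) and (12) give
$$G/\|\delta\|^2\ge\lambda-\tfrac12c_0\xi+\tfrac12L^2\xi^2 .$$
The first point at which this polynomial equals $\alpha$ is $\xi=R_\alpha$. ∎

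**Corollary 1 (Stability of recovery).** *Let $0<\alpha<\lambda$. Every stationary point $\hat\theta$ of $\mathcal L$ on $\Omega\times\mathbb R^d$ with $\|\hat x-\bar x\|\le R_\alpha$ satisfies*
$$\|\hat\theta-\bar\theta\|\le e_\alpha:=\|\nabla\mathcal L(\bar\theta)\|/\alpha .$$
*For $\bar\theta=\theta^\star$, this bound is $\|J(\theta^\star)^\top w\|/\alpha$. If $\nabla\mathcal L(\bar\theta)=0$, the cylinder contains no other stationary point.*

*Proof.* Stationarity gives $\langle\nabla\mathcal L(\hat\theta),\hat\theta-\bar\theta\rangle\le0$. Combine this with (10) and the Cauchy–Schwarz inequality. ∎

For $\bar\theta=\theta^\star$, we also introduce the instance-dependent radius
$$R_\star=\min_{u\ne0}\frac{\|J(\theta^\star)u\|}{\nu(u)} .$$
It is unchanged by a rescaling of the weights. In the noiseless case, $R_\star\ge\sqrt\lambda/L$.

**Proposition 1 (Gauss–Newton from arbitrary weights).** *Let $\bar\theta=\theta^\star$ and $R_\star>0$. Suppose that $\Omega$ lies within distance $\kappa R_\star$ of $x^\star$, with $\kappa<2/3$. For any $\theta\in\Omega\times\mathbb R^d$, the step*
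$$\theta^+\in\operatorname*{argmin}_{\theta'\in\Omega\times\mathbb R^d}\|z-F(\theta)-J(\theta)(\theta'-\theta)\|$$
*satisfies*
$$\nu(\theta^+-\theta^\star)\le\frac{2\kappa}{2-\kappa}\,\nu(\theta-\theta^\star)+\frac{2\|w\|}{(2-\kappa)R_\star}.$$

*Proof.* Put $\delta^+=\theta^+-\theta^\star$. The set $J(\theta)((\Omega\times\mathbb R^d)-\theta^\star)$ is convex and contains $0$. It is closed, being the sum of a compact set and a subspace. The vector $J(\theta)\delta^+$ is the projection of $w+J(\theta)\delta-s$ onto it. By (2), its norm is at most $\|w\|+\frac12\xi\nu(\delta)$. Now (3) gives
$$R_\star\nu(\delta^+)\le\|\bar J\delta^+\|\le\|w\|+\kappa R_\star\nu(\delta)+\tfrac12\kappa R_\star\nu(\delta^+),$$
which is the claim. ∎

### Discussion

At fixed spectral constants and small $\varepsilon$, the radius $R_0$ is of order $\lambda/\sqrt{\lambda+\varepsilon}$. It is therefore of order $\sqrt\lambda$ when $\varepsilon=O(\lambda)$, and much larger than $\lambda$ whenever $\lambda$ and $\varepsilon$ are both small. At a fixed noise level it is of order $\lambda$, but the cylinder remains unbounded in $y$.

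The constant $2/3$ in Proposition 1 is the classical one for Newton-type methods [10]. Here it restricts only the nonlinear parameters.

### D. Variable Projection

Following [6], define
$$\hat y(x)=A(x)^+z,\qquad \theta(x)=(x,\hat y(x)),\qquad \mathcal L_{\rm vp}(x)=\mathcal L(\theta(x)).$$
Since $\nabla_y\mathcal L(\theta(x))=0$, we have $\nabla\mathcal L_{\rm vp}(x)=\nabla_x\mathcal L(\theta(x))$ and
$$\langle\nabla\mathcal L_{\rm vp}(x),x-\bar x\rangle=\langle\nabla\mathcal L(\theta(x)),\theta(x)-\bar\theta\rangle. \tag{13}$$
Whether $\theta(x)$ lies in a cylinder does not depend on $\hat y(x)$. The radius therefore transfers without the coupling factor and change of metric needed in [1].

**Theorem 3 (Basin of variable projection).**

*(a) Let $0<\alpha<\lambda$. Suppose that $e_\alpha<R_\alpha$ and that $\Omega$ contains the ball of radius $R_\alpha$ about $\bar x$. From every interior point of this ball, the flow $\dot x=-\nabla\mathcal L_{\rm vp}(x)$ satisfies*
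$$\|x(t)-\bar x\|\le e_\alpha+e^{-\alpha t}\big(\|x(0)-\bar x\|-e_\alpha\big)_+ .$$

*(b) In the noiseless case, let $x_0\in\Omega$ satisfy $\|x_0-x^\star\|\le\kappa R_\star$ with $\kappa<1$. Let $0<\gamma\le(1-\kappa)/(4\sigma_1^2Y^2)$, and let $\Pi_\Omega$ be the projection onto $\Omega$. The iterates $x_{i+1}=\Pi_\Omega(x_i-\gamma\nabla\mathcal L_{\rm vp}(x_i))$ satisfy*
$$\|x_i-x^\star\|^2\le\big(1-\tfrac14\gamma(1-\kappa)\lambda_{\rm vp}\big)^i\|x_0-x^\star\|^2,$$
*where $\lambda_{\rm vp}=\min\{\|\bar Ju\|^2:\|u_x\|=1\}\ge\lambda$.*

*Proof.* (a) Suppose $e_\alpha<\xi\le R_\alpha$. By Theorem 2, the quantity (13) is at least $\alpha\|\delta\|(\|\delta\|-e_\alpha)\ge\alpha\xi(\xi-e_\alpha)$. Hence $\dot\xi\le-\alpha(\xi-e_\alpha)$, and the claim follows by integration.

(b) Take $\theta=\theta(x)$ with $\xi\le\kappa R_\star$. Both remainders in (2) are at most $\frac\kappa2\|\bar J\delta\|$. Therefore
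$$\|s\|\ge\tfrac12\|\bar J\delta\|,\qquad \|J(\theta)\delta-s\|\le\kappa\|s\|. \tag{14}$$
By (13), $\langle\nabla\mathcal L_{\rm vp}(x),x-x^\star\rangle\ge(1-\kappa)\|s\|^2$.

Optimality of $\hat y(x)$ gives
$$\|s\|\le\|A(x)y^\star-z\|\le\sigma_1Y\xi . \tag{15}$$
Thus $2\sigma_1\eta\le\nu(\delta)\le2\|s\|/R_\star\le2\sigma_1Y$. It follows that $\|\hat y(x)\|\le2Y$ and $\|\nabla\mathcal L_{\rm vp}(x)\|\le2\sigma_1Y\|s\|$. Since $\Pi_\Omega$ is nonexpansive, the next iterate satisfies
$$\|x^+-x^\star\|^2\le\xi^2-\big(2\gamma(1-\kappa)-4\gamma^2\sigma_1^2Y^2\big)\|s\|^2\le\xi^2-\gamma(1-\kappa)\|s\|^2 .$$
Finally, $\|s\|^2\ge\lambda_{\rm vp}\xi^2/4$ by (14). Induction completes the proof. ∎

The second inequality in (14) is a tangential cone condition, and its use to decrease the distance to the solution is due to Hanke, Neubauer and Scherzer [12]. Separability makes it valid uniformly in the weights.

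For comparison, we record two radii of order $\lambda$. The proof is in Appendix B.

**Proposition 2 (Projected convexity and joint flow).** *In the noiseless case, put $R_{\rm c}=\lambda/(\sigma_1Y\Lambda)$.*

*(a) If $\|x-x^\star\|\le R_{\rm c}/8$, then $\nabla^2\mathcal L_{\rm vp}(x)\succeq(\lambda/3)I$.*

*(b) Suppose $\Omega$ contains the ball of radius $\sqrt\lambda/\Lambda$ about $x^\star$. If $\|x_0-x^\star\|<R_{\rm c}/2$, the flow $\dot\theta=-\nabla\mathcal L(\theta)$ from $\theta(x_0)$ converges to $\theta^\star$.*

### E. Optimality of the Radii

**Theorem 4 (Converses).** *Fix $\sigma_0,\dots,\sigma_3,Y>0$ and $\vartheta\in(0,1)$. There is a constant $C$ such that, for all sufficiently small $\lambda$, each of the following occurs in a problem satisfying (1) at $\bar\theta=\theta^\star$. The problems in (a)–(c) are noiseless.*

*(a) For $0\le\alpha<\lambda$, one has $\lambda_{\min}(H(\theta))<\alpha$ at a point with $\rho=(\lambda-\alpha)/(\vartheta^3M\Lambda)$. In a possibly different problem, $\nabla^2\mathcal L_{\rm vp}$ has a negative eigenvalue at distance $R_{\rm c}/\vartheta^3$ from $x^\star$.*

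*(b) Two ground truths, both satisfying (1), produce the same data. Their nonlinear parameters are distinct and lie within $\sqrt\lambda/(\vartheta^3L)$ of a common point $x_0$. Hence no algorithm given $(A,z,x_0)$ can guarantee recovery from that distance.*

*(c) The ground truth is the unique global minimizer, but the joint gradient flow from $\theta(x_0)$ stays bounded away from it for some $x_0$ with $\|x_0-x^\star\|\le C\lambda$.*

*(d) For any sufficiently small $\varepsilon$, whatever its ratio to $\lambda$, one has $\|w\|=\varepsilon$ and $\nabla\mathcal L(\theta^\star)=0$. Yet for some $x_0$ with $\|x_0-x^\star\|\le13R_0$, no continuous path along which $\mathcal L$ is nonincreasing joins $\theta(x_0)$ to $\theta^\star$.*

The proof is in Appendix C. All the examples have $p\le2$, $d\le3$ and $N\le5$.

### Discussion

Letting $\vartheta\to1$ determines the largest radii valid for all noiseless problems satisfying (1), as $\lambda\to0$. The first is measured in $\rho$ and the others in $\|x-x^\star\|$.

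| Property | Worst-case radius |
|---|---|
| $\alpha$-convexity of $\mathcal L$ | $(1+o(1))(\lambda-\alpha)/(M\Lambda)$ |
| Convexity of $\mathcal L_{\rm vp}$ | $\Theta(\lambda)$ |
| Joint gradient flow from $\theta(x_0)$, with $\Omega$ as in Proposition 2(b) | $\Theta(\lambda)$ |
| Gradient descent on $\mathcal L_{\rm vp}$ | $(1+o(1))\sqrt\lambda/L$ |
| Best possible algorithm | $(1+o(1))\sqrt\lambda/L$ |

Convexity therefore cannot explain the worst-case advantage of variable projection. Neither can injectivity of the Jacobian. Consider the noiseless problem
$$F=\big(x_1(\tau y_1-y_2),\ \tau y_2,\ x_2y_1-\tau y_2,\ y_1\big),\qquad\theta^\star=(0,0;1,0),$$
for which $\lambda\asymp\tau^2$. At $x=(0,2\tau^2)$, the optimal weights satisfy $\hat y_2=\tau\hat y_1$, and the residual $r=z-A\hat y$ has $r_1=0$. Hence $(\partial_{x_1}A)\hat y=0$ and $(\partial_{x_1}A)^\top r=0$. The first column of $J(\theta(x))$ vanishes. So does the derivative of the projected residual, which by [6] is
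$$-(I-AA^+)(\partial_{x_1}A)\hat y-(A^+)^\top(\partial_{x_1}A)^\top r .$$
Both Jacobians thus lose rank at distance $O(\lambda)$, well inside the basin of Theorem 3.

## III. Application to the PSF Unmixing Problem

The gap between convexity and attraction already appears for two overlapping spectral lines. Let $g(x,t)=e^{-t^2/x^2}$, with $x$ in a compact interval $X\subset(0,\infty)$, and let $\mathbf t$ be a grid of at least four distinct points. On $\Omega=X^2$, take
$$A(x)=\big[g(x_1,\mathbf t+\Delta/2),\ g(x_2,\mathbf t-\Delta/2)\big],\qquad x^\star=(x_\circ,x_\circ),\qquad y^\star=(1,1),$$
with $x_\circ$ interior to $X$ and $w=0$. Below, $g$ and its derivatives are evaluated at $(x_\circ,\mathbf t)$.

**Corollary 2 (Vanishing separation).** *As $\Delta\to0$, Theorems 2 and 3 give a basin whose radius in $x$ is at least a constant times $\Delta$. If $\langle g,\partial_x^2g\rangle\ne0$, the actual radius of convexity of $\mathcal L$ is $\Theta(\Delta^2)$.*

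The last hypothesis holds on all sufficiently wide and fine uniform grids, because $\int g\,\partial_x^2g\,dt=-\frac{3}{4x_\circ}\sqrt{\pi/2}$.

*Proof.* The log-ratio of the two columns is a nonconstant polynomial in $t$ of degree at most two, so $A$ has full rank. The constants $\sigma_k$ can be chosen independently of $\Delta\le1$.

In orthonormal sum and difference coordinates, the columns of $\bar J$ are
$$\sqrt2\,g+O(\Delta),\quad\sqrt2\,\partial_xg+O(\Delta),\quad\tfrac{\Delta}{\sqrt2}\partial_tg+O(\Delta^2),\quad\tfrac{\Delta}{\sqrt2}\partial_x\partial_tg+O(\Delta^2).$$
The four leading vectors are samples of $g$ times polynomials of degrees $0,2,1,3$, so they are independent. Hence $\lambda_{\min}(\bar H)\asymp\Delta^2$. Theorems 1–3 now give both lower bounds on the radii.

For the upper bound, take $\theta=(x^\star,(1+a)y^\star)$ and $u=(1,-1;0,0)$, with $|a|\le1/2$. By (7),
$$\langle H(\theta)u,u\rangle=O(\Delta^2)+a(1+a)\big(4\langle g,\partial_x^2g\rangle+O(\Delta)\big).$$
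This is negative when $a$ is a sufficiently large multiple of $\Delta^2$ of the appropriate sign. ∎

## IV. Conclusion, Perspectives

The spectral constants of a dictionary certify a basin that is unbounded in the weights and, at low noise, of radius of order $\sqrt\lambda$ in the nonlinear parameters. Without noise, variable projection attains the best radius available to any algorithm, including its leading constant.

These optimality statements are worst-case and asymptotic, and particular dictionaries may have larger basins. With small noise, the radius is determined only up to a factor of $13$. Its exact constant remains open.

## Appendix A. Perturbation Bounds

Write $\delta=(h,k)$, $A=A(x)$ and $\bar A=A(\bar x)$, and likewise for derivatives. Then $s=Ak+(A-\bar A)\bar y$, and
$$s-\bar J\delta=(A-\bar A)k+(A-\bar A-D\bar A[h])\bar y,$$
$$J(\theta)\delta-s=DA[h]k+(\bar A-A+DA[h])\bar y.$$
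Taylor's formula on the segment $[\bar x,x]\subset\Omega$ bounds each norm by $\sigma_1\xi\eta+\frac12b\xi^2=\frac12\xi\nu(\delta)$. This is half the quadratic form of $B$ at $(\xi,\eta)$, which proves (2).

Next,
$$(J(\theta)-\bar J)u=(A-\bar A)u_y+DA[u_x]k+(DA-D\bar A)[u_x]\bar y$$
has norm at most $\sigma_1\xi\|u_y\|+(\sigma_1\eta+b\xi)\|u_x\|$. This proves (3).

The identity $D^2F(\theta)[u,u]=D^2A[u_x,u_x]y+2DA[u_x]u_y$ gives (4). Its difference at $\theta$ and $\bar\theta$ is
$$(D^2A-D^2\bar A)[u_x,u_x]\bar y+D^2A[u_x,u_x]k+2(DA-D\bar A)[u_x]u_y,$$
which gives (5).

Finally, the vector in (6) equals
$$(A-\bar A-D\bar A[h])k+(DA-D\bar A)[h]k+\big((DA-D\bar A)[h]-D^2\bar A[h,h]\big)\bar y.$$
Its norm is at most $\frac32\sigma_2\xi^2\eta+\frac12\sigma_3Y\xi^3\le\frac12L_3\xi\|\delta\|^2$. ∎

## Appendix B. Projected Convexity and Joint Flow

Testing $\bar J$ on a direction $(u_x,0)$ shows that $\sqrt\lambda\le\sigma_1Y$. Hence $R_{\rm c}/2\le\sqrt\lambda/(2\Lambda)\le\sqrt\lambda/L$. For $\theta=\theta(x)$ with $\xi\le R_{\rm c}/2$, inequalities (2) and (15) give
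$$\tfrac12\sqrt\lambda\,\|\delta\|\le\|s\|\le\sigma_1Y\xi . \tag{16}$$

(a) Here $\|s\|\le\lambda/(8\Lambda)$, so $\|\delta\|\le\sqrt\lambda/(4\Lambda)$. The last bound in (2) then gives $\|s\|\ge\frac78\sqrt\lambda\|\delta\|$, and hence $\|\delta\|\le\sqrt\lambda/(7\Lambda)$. Consequently,
$$\rho\le\sqrt3\Lambda\|\delta\|\le\sqrt\lambda/4,\qquad \sigma_2\eta\le b\sigma_1/(7\Lambda)\le\Lambda/7,\qquad E(\theta)\le\lambda/7.$$
By (9), $H(\theta(x))\succeq(\lambda/3)I$. The same bound holds for $\nabla^2\mathcal L_{\rm vp}=D\theta^\top H\,D\theta$, because $\|D\theta(x)h\|\ge\|h\|$.

(b) By (16), the flow starts in the ball $\|\delta\|<\sqrt\lambda/\Lambda$. There, (2) gives
$$\langle\nabla\mathcal L,\delta\rangle\ge\|s\|\big(\|s\|-\tfrac12\Lambda\|\delta\|^2\big)\ge\tfrac12\sqrt\lambda\big(\sqrt\lambda-\Lambda\|\delta\|\big)\|\delta\|^2 .$$
Thus $\|\delta\|$ decreases exponentially. ∎

## Appendix C. Extremal Problems

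### A. Preliminaries

We specify each dictionary through $F$, which is linear in $y$. Let $\omega=(\omega_1,\omega_2)$ be a unit vector with positive entries. Put $\zeta=y_1/Y$ and
$$q=\tfrac12\sigma_2x_1^2y_1+\sigma_1x_1y_2,\qquad\ell_\parallel=\omega_1x_1\zeta+\omega_2y_2,\qquad\ell_\perp=-\omega_2x_1\zeta+\omega_1y_2 .$$
Along the line $\theta_T=(x_1;y_1,y_2)=(\omega_1T;Y,\omega_2T)$,
$$\ell_\parallel=T,\qquad\ell_\perp=0,\qquad q=\tfrac12\beta T^2,\qquad\text{where }\beta=\omega^\top B\omega .$$

The dictionaries for (a), (b) and (d) depend on a parameter $\mu>0$ and have $D^3A=0$. At $x=0$ and $\mu=\lambda=\varepsilon=0$, their formulas give $\|D^kA\|\le\vartheta\sigma_k$ for $k\le2$, with $\vartheta$ replaced by $\sqrt{17}/5$ in (d). By continuity, we can fix a small $\mu$ and a small ball $\Omega$ about $0$ so that the derivative bounds in (1) hold for all small $\lambda,\varepsilon$.

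These dictionaries contain the rows $\mu\ell_\perp$ and $\mu y_1$, which form a triangular system in $(y_1,y_2)$ with uniformly bounded inverse. When a third weight is present, the second row determines it. Thus $\sigma_{\min}(A)$ is uniformly bounded below.

### B. Radii of Convexity

Let $\omega$ be the top eigenvector of $B$, so that $\beta=\Lambda$. Take
$$F=\big(\sqrt\lambda\,\ell_\parallel,\ \vartheta(f-q),\ \mu\ell_\perp,\ \mu y_1\big),$$
where either $f=\sigma_1x_2y_1$ or $f=\sigma_0y_3$. The ground truth is $\theta_0$, with the extra variable $x_2$ or $y_3$ equal to zero. The eigenvalues of $\bar H$ are $\lambda,\mu^2,\mu^2$ and either $(\vartheta\sigma_1Y)^2$ or $(\vartheta\sigma_0)^2$. So (1) holds for small $\lambda$.

Increase the extra variable until $f=f_0>0$. For the variant attaining the maximum in the definition of $M$, this point has $\rho=f_0/M$. Along the translate of $\theta_T$ through it, the loss is
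$$\phi(T)=\tfrac12\lambda T^2+\tfrac12\vartheta^2\big(f_0-\tfrac12\Lambda T^2\big)^2,\qquad\phi''(0)=\lambda-\vartheta^2\Lambda f_0 .$$
The choice $f_0=(\lambda-\alpha)/(\vartheta^3\Lambda)$ gives $\phi''(0)<\alpha$.

For variable projection, use the first variant with $x_2=R_{\rm c}/\vartheta^3$, so that $\phi''(0)<0$. Direct minimization gives $\hat y(0,x_2)=(\zeta_0Y,0)$, where $\zeta_0=\mu^2/(\mu^2+\vartheta^2\sigma_1^2x_2^2)$. Using the trial weights $\zeta_0(Y,\omega_2T)$, we obtain
$$\mathcal L_{\rm vp}(\omega_1T,x_2)-\mathcal L_{\rm vp}(0,x_2)\le\zeta_0^2\big(\phi(T)-\phi(0)\big).$$
The projected Hessian therefore has a negative eigenvalue. This proves (a).

### C. Radius of Any Algorithm

Use the preliminary construction with $Y$ replaced by $\vartheta Y$, and let $b'$ and $L'\ge\vartheta L$ be the corresponding constants. Choose $\omega=(b',2\sigma_1)/L'$, so that $\beta=\omega_1L'$. Set
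$$F=(\vartheta q,\ \mu\ell_\perp,\ \mu y_1),\qquad T=\frac{\sqrt\lambda}{\vartheta^2\beta},\qquad z=F(\theta_T)=F(\theta_{-T}).$$
For small $\lambda$, both weight vectors have norm at most $Y$.

Let $v=(\omega_1;0,\omega_2)$. At $\theta_{\pm T}$, the last two rows of $J$ annihilate $v$ and are uniformly injective on $v^\perp$. The first row has norm $O(T)$ and maps $v$ to $\pm\vartheta\beta T$. So if $\|J(av+u)\|=1$ with $u\perp v$, then $\|u\|=O(1)$ and $\vartheta\beta T|a|\le1+O(T)$. It follows that
$$\sigma_{\min}(J(\theta_{\pm T}))\ge(1-O(T))\,\vartheta\beta T\ge\sqrt\lambda$$
for small $\lambda$. Both ground truths satisfy (1), and their nonlinear parameters are at distance $\omega_1T\le\sqrt\lambda/(\vartheta^3L)$ from $x_0=0$. This proves (b).

### D. Radius of the Joint Gradient Flow

Let $\Omega$ be the unit disc, $\theta^\star=(0,0;Y,0)$, and
$$F=\mu\big(x_1(2\tau-x_1)\zeta,\ \ \tau(4x_1\zeta-y_2),\ \ x_2\zeta-\tau y_2,\ \ \zeta,\ \ \tau^2y_2\big).$$
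Fix $\mu$ so small that the derivative bounds in (1) hold for $0<\tau\le1$. Rows two and four give full rank. Rows five, four, two and three, read in that order, show that $\theta^\star$ is the only zero of the loss.

If $\|\bar Ju\|\le\mu\tau$, then $|u_{x_1}|\le\frac12$, $|u_{y_2}|\le3$, $|u_{x_2}|\le4\tau$ and $|u_{y_1}|\le Y\tau$. So $\sigma_{\min}(\bar J)\ge\mu\tau/4$ for small $\tau$, and we set $\tau=4\sqrt\lambda/\mu$.

Take $x_0=(0,16\tau^2)$, whose norm is $256\lambda/\mu^2$. Its optimal weights satisfy $y_2=16\tau\zeta/(2+\tau^2)$ and $\zeta=1+O(\tau^4)$. Hence $\theta(x_0)$ is at distance $2\tau+O(\tau^2)$ from
$$\theta'=(2\tau,8\tau^2;Y,8\tau).$$
Since $\|\theta'-\theta^\star\|>8\tau$, it suffices to show that the flow cannot leave the ball of radius $3\tau$ about $\theta'$.

On its boundary, write $v=\theta-\theta'=(\tau a_1,v_2;v_3,\tau a_2)$. Let $f_i$ be the entries of $(F-z)/\mu$, and let $f_i'=Df_i(\theta)[v]$. Then
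$$f_1f_1'=2\tau^4a_1^2(2+a_1)(1+a_1)+O(\tau^5),\qquad f_2f_2'=\tau^4(4a_1-a_2)^2+O(\tau^5),$$
$$f_3=v_2+O(\tau^2),\qquad f_3'=f_3+v_2f_4,\qquad f_4'=f_4=v_3/Y,\qquad f_5f_5'=O(\tau^6).$$
With $P(a)=2a_1^2(2+a_1)(1+a_1)+(4a_1-a_2)^2$, these give
$$\mu^{-2}\langle\nabla\mathcal L(\theta),v\rangle\ge\tau^4P(a)+\tfrac12(f_3^2+f_4^2)-O(\tau^5). \tag{17}$$

The polynomial $P$ is positive for $0<\|a\|\le3$. Indeed, if $|a_1|<1$, its two terms are nonnegative and vanish together only at $0$. If $|a_1|\ge1$, the first is at least $-a_1^2/2$ and the second is at least $a_1^2$.

On $1\le\|a\|\le3$, $P$ therefore has a positive minimum. If $\|a\|<1$, then $v_2^2+v_3^2\ge8\tau^2$, so $f_3^2+f_4^2$ is at least a constant times $\tau^2$. In both cases (17) is positive for small $\tau$, and the flow points into the ball. This proves (c).

### E. Radius in the Presence of Noise

Let $\omega$ be the top eigenvector of $B$. Set $j=\sqrt{\lambda+\varepsilon\Lambda/5}$, $\theta^\star=\theta_0$, and
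$$F=\big(j\ell_\parallel-\tfrac45q,\ -\tfrac15q,\ \mu\ell_\perp,\ \mu y_1\big),\qquad z=(0,-\varepsilon,0,\mu Y).$$
Then $\nabla\mathcal L(\theta^\star)=0$. The eigenvalues of $\bar H$ are $\lambda$, $\mu^2$ and $\mu^2+\varepsilon(\Lambda-b)/5$, so (1) holds for small $\lambda,\varepsilon$.

Put $T_0=5\lambda/(4j\Lambda)$ and $\chi=17\lambda/(16j^2)\le17/16$. Expansion gives
$$\mathcal L(\theta_{aT_0})=\tfrac12\varepsilon^2+\tfrac12\lambda T_0^2\big(a^2-a^3+\tfrac14\chi a^4\big).$$
The derivative of the last factor is $a(2-3a+\chi a^2)$, which is at most $-1/10$ on $[5/4,3/2]$. The loss thus decreases by at least $\lambda T_0^2/80$ across this interval.

For $T=aT_0$ in this interval, the eigenvector relation $\sigma_1\omega_1=\Lambda\omega_2$ gives
$$\partial_{y_2}\mathcal L(\theta_T)=\omega_2\frac{d}{dT}\mathcal L(\theta_T)=O(\lambda T_0).$$
Since $T_0=O(j)$ and $\varepsilon=O(j^2)$, we also have $\partial_{y_1}\mathcal L(\theta_T)=O(j^2T_0^2)=O(\lambda T_0)$. The loss is quadratic in $y$, so
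$$0\le\mathcal L(\theta_T)-\mathcal L_{\rm vp}(\omega_1T)\le\frac{\|\nabla_y\mathcal L(\theta_T)\|^2}{2\sigma_{\min}(A)^2}=O(\lambda^2T_0^2).$$

For small $\lambda$, it follows that $\mathcal L_{\rm vp}(\frac54\omega_1T_0)>\mathcal L_{\rm vp}(x_0)$, where $x_0=\frac32\omega_1T_0$. As $p=1$, every continuous path from $\theta(x_0)$ to $\theta^\star$ crosses $x_1=\frac54\omega_1T_0$. There the loss exceeds its initial value, whatever the weights.

Finally, $j\ge S/\sqrt5$ and $\Lambda\ge L/2$ give $x_0\le\frac{15\sqrt5}{4}\lambda/(LS)$. Also $R_0\ge2\lambda/(3LS+\varepsilon L_3)$ and $\varepsilon/S\le\sqrt{\varepsilon/\Lambda}$. Therefore $x_0/R_0\le45\sqrt5/8+O(\sqrt\varepsilon)<13$ for small $\varepsilon$. This proves (d). ∎
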